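\documentclass[11pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{model}{Model}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fro}{\mathrm{F}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}

\title{Designed Rank-One Mixtures: Limits of Restricted Isometry and
Explicit Sequences for Robust Nonnegative Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $s$-sparse nonnegative weights from a noisy
mixture of $N$ known rank-one positive-semidefinite $n\times n$
matrices. For outer products of iid. subgaussian vectors and
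$\log N\lesssim n$, Jaensch and Jung proved that nonnegative
least-squares is robust up to $s\asymp n^2/\log^2(eN/n^2)$. Their proof
establishes a restricted isometry property (RIP) after the diagonal has
been deleted. We ask what is gained by designing the vectors. In the
same range of $N$, we show that no choice of vectors improves the order
of this RIP bound, and that an arbitrary linear preprocessing gains at
most a factor $O(\log^2 n)$. The squared logarithm is nevertheless not
forced by the rank-one structure. For $n^2\le N\le n^{2.1}$ we construct
vectors and a projection with RIP of order $n^2/\log(eN/n^2)$, which is
optimal even among unstructured matrices. Finally, we give explicit
$\pm1$ vectors with a uniform recovery guarantee for
$s=n^2/\mathrm{polylog}(N)$, with a polylogarithmic loss in the noise
term. If $\log N=n^{o(1)}$, explicit binary linear codes reach
$s=n^{2-\varepsilon}$ with constants that depend only on $\varepsilon$.
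\end{abstract}

\section{Introduction}

Compressed sensing deals with the reconstruction of an $s$-sparse vector
in $\R^N$ from $m\ll N$ linear observations. For unstructured random
matrices, convex programs succeed stably once $m\gtrsim s\log(eN/s)$,
and no matrix does better \cite{CRT,Donoho,FR}. If the unknown is
nonnegative and the measurements control the sum of its entries, a
least-squares fit over the nonnegative orthant is already sufficient.
No regularization parameter and no bound on the noise are then
required \cite{SH,KJ}.

In covariance matching the measurement matrix cannot be chosen freely.
Its columns are outer products $a_ia_i^*$, so only $n$ of their $n^2$
coordinates are at our disposal. Such matrices can still resolve far
more than $n$ components \cite{PV}. For independent random vectors
$a_i$, almost quadratic sparsity levels were established in
\cite{FJ,FHJC,JJ}. These works use a theorem on matrices with
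independent subexponential columns \cite{ALPT}. They inherit from it a
squared logarithm and the need to draw all vectors at random. In this
work we examine how far these two features can be removed.

\section{Main Results}

Given $a_1,\dots,a_N\in\C^n$, we observe
\begin{equation*}
  Y=\A(x)+E,\qquad \A(x)=\sum_{i=1}^N x_i a_ia_i^*,
\end{equation*}
and estimate $x\in\R^N_{\ge0}$ by \emph{nonnegative least-squares}
(NNLS),
\begin{equation}\label{eq:nnls}
  x^\sharp\in\arg\min_{z\ge0}\|\A(z)-Y\|_\fro .
\end{equation}
We write $\|\cdot\|_\fro$ and $\|\cdot\|_o$ for the Frobenius and
operator norms, and $\sigma_s(x)_1$ for the $\ell^1$-error of best
$s$-term approximation. Spaces of matrices are regarded as real
Euclidean spaces. The letter $C$ denotes absolute constants that may
change from line to line.

\begin{defi}
The \emph{restricted isometry constant} $\delta_s(\Phi)$ of a linear map
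$\Phi$ from $\R^N$ to a Euclidean space is the least $\delta\ge0$ with
$|\|\Phi v\|^2-1|\le\delta$ for all $s$-sparse unit vectors $v$.
\end{defi}

Jaensch and Jung consider vectors with independent, normalized
subgaussian entries, for $N\ge2n(n-1)$ and $\log N\lesssim n$. Let $P$
delete the diagonal and rescale. They show that $\delta_{2s}(P\circ\A)$
is small with high probability if
\begin{equation}\label{eq:JJ}
  s\lesssim n^2/\log^2(eN/n^2),
\end{equation}
see \cite[Theorem 8]{JJ}. From this they obtain, for $p\in[1,2]$,
\begin{equation}\label{eq:JJerr}
  \|x^\sharp-x\|_p\lesssim\frac{\sigma_s(x)_1}{s^{1-1/p}}
  +\frac{1+\sqrt{n/s}}{s^{1/2-1/p}}\,\frac{\|E\|_\fro}{n},
\end{equation}
see \cite[Theorem 2]{JJ}. Our first result limits this approach for
every choice of vectors and every preprocessing $P$.

\begin{thm}\label{thm:lower}
Let $a_1,\dots,a_N\in\C^n$ be arbitrary and let $P$ be a real-linear map
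from $\C^{n\times n}$ to a Euclidean space. Assume
$\delta_s(P\circ\A)\le\delta<1$ for some $s<N$, and set
$B=(1+\delta)/(1-\delta)$.
\begin{enumerate}
\item[(i)] If $P$ is a multiple of the map that deletes the diagonal, or
of the centering $M\mapsto M-\frac{\operatorname{tr}M}{n}\mathrm{Id}$,
then
\begin{equation*}
  s\le32B\Big(1+\frac{n}{\log(N/s)}\Big)^2 .
\end{equation*}
\item[(ii)] For every $P$, which may depend on the vectors,
\begin{equation*}
  s\le81B\max\Big\{1,\frac{n^2\log^2s}{\log^2N}\Big\}.
\end{equation*}
\end{enumerate}
\end{thm}

The proof is given in Section \ref{sec:lower}. Since always $s\le n^2$,
part (i) shows that the iid. model already attains the best order
\eqref{eq:JJ} for the map $P$ of \cite{JJ}. The squared logarithm was
known to be needed for matrices with iid. exponential entries
\cite{ALPT}, but that example says nothing about designed rank-one
columns. Part (ii) excludes the usual order $n^2/\log N$ whenever
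$\log^2n\ll\log N\lesssim n$.

One might expect (i) to hold for every $P$. Our second result shows that
this is false.

\begin{thm}\label{thm:optimal}
For every $\delta\in(0,1)$ there are $c_\delta>0$ and $n_\delta$ with
the following property. If $n\ge n_\delta$ and $n^2\le N\le n^{2.1}$,
then there are $a_1,\dots,a_N\in\R^n$ and a multiple $P$ of an
orthogonal projection such that $\delta_s(P\circ\A)\le\delta$ for all
\begin{equation*}
  s\le c_\delta\,n^2/\log(eN/n^2).
\end{equation*}
\end{thm}

We prove this in Section \ref{sec:optimal}. No matrix of rank at most
$n^2$ has a small restricted isometry constant at a larger order of
sparsity \cite[Chapter 10]{FR}. Hence Theorem \ref{thm:optimal}
determines the best order for rank-one mixtures in its range. We have
not optimized the exponent $2.1$. For larger $N$ and general $P$, a gap
of at most $O(\log^2n)$ remains between \eqref{eq:JJ} and Theorem
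\ref{thm:lower}(ii).

The third result concerns the recovery guarantee itself. It uses
neither randomness nor a restricted isometry. We call vectors
\emph{explicit} if a deterministic algorithm computes $a_i$ from $i$ in
time polynomial in $n$.

\begin{thm}\label{thm:explicit}
There is an absolute constant $C_0$, and for every fixed
$\varepsilon\in(0,1]$ a constant $C_\varepsilon$, such that the
following holds. Let $N\ge4$, $1\le s\le N$ and
$\ell=\lceil\log_2N\rceil$. Assume one of the conditions
\begin{enumerate}
\item[(i)] $n\ge C_\varepsilon\,\ell^{18/\varepsilon}s^{1/2+\varepsilon}$
and $\tau=32/\varepsilon$,
\item[(ii)] $n\ge\ell^{C_0}\sqrt s$ and $\tau=\ell^{C_0}$.
\end{enumerate}
Then there are explicit $a_1,\dots,a_N\in\{\pm1\}^n$ such that for all
$x\in\R^N_{\ge0}$, $E\in\C^{n\times n}$ and $p\in[1,2]$, every solution
of \eqref{eq:nnls} obeys
\begin{equation}\label{eq:err}
  \|x^\sharp-x\|_p\le\frac{4\sigma_s(x)_1}{s^{1-1/p}}
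  +\frac{16\tau}{s^{1/2-1/p}}\,\frac{\|E\|_\fro}{n}.
\end{equation}
In case (i) the $a_i$ are codewords of a binary linear code of dimension
at most $\ell$, written as sign vectors.
\end{thm}

The proof is in Section \ref{sec:explicit}. For $\log N=n^{o(1)}$, case
(i) gives \eqref{eq:JJerr} for every sparsity exponent below $2$, even
without the term $\sqrt{n/s}$. Case (ii) is within a polylogarithmic
factor of the bound $s\le n^2$. We do not obtain this sparsity and a
bounded $\tau$ at the same time.

To our knowledge, earlier explicit vectors with such a uniform guarantee
for $N\gg n^2$ rely on coherence, which by the Welch bound \cite{Welch}
gives only $s=O(n)$. The deterministic codebook of Zarucha, Jung and
Caire \cite[Theorem 2.5]{ZJC} allows exact recovery for all $s<n^2/2$.
They report, however, that its robustness constant is nearly zero and
that an implementation needs other codebooks. For explicit restricted
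isometries with $m$ rows and no rank-one constraint, the order
$m^{1/2+\varepsilon_0}$ of \cite{BDFKK} was recently raised to
$m^{2/3-o(1)}$ \cite{KM}. With $m=n^2$ this would correspond to
$s\approx n^{4/3}$.

\subsection{Motivating Application}
In activity detection with many receive antennas \cite{FHJC,JJ}, device
$i$ transmits the sequence $a_i$, the weight $x_i$ is its received
power, and $Y$ is an empirical covariance matrix. It is pointed out in
\cite{JJ} that real systems generate $a_i$ pseudo-randomly from the
device identifier, a situation which the iid. model does not cover. In
Theorem \ref{thm:explicit}(i), a device multiplies its identifier by a
fixed binary matrix and transmits the resulting signs. The guarantee
holds for all activity patterns and has no failure probability. Our
constants are large, so this is a statement about scaling and not about
short sequences.

\section{Generic Bounds on the Restricted Isometry Order}
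\label{sec:lower}

We work under the assumptions of Theorem \ref{thm:lower}. Any $s$
columns of $\Phi=P\circ\A$ are linearly independent, and the Hermitian
matrices have real dimension $n^2$. Hence $s\le n^2$. Let $X_i$ be the
$i$-th column of $\Phi$ divided by its norm. The squared column norms
are at least $1-\delta$, and any $s$ columns have squared operator norm
at most $1+\delta$. Therefore
\begin{equation}\label{eq:bessel}
  \sum_{i\in S}\scp{X_i}{Z}^2\le B\|Z\|^2
  \qquad\text{for all $Z$ and all $|S|\le s$.}
\end{equation}
For part (i) we test \eqref{eq:bessel} with a random rank-one matrix.

\begin{lem}\label{lem:tail}
Let $X$ be Hermitian with $\operatorname{tr}X=0$, $\|X\|_\fro=1$ and
exactly one positive eigenvalue. Let $g\in\C^n$ be standard complex
Gaussian. Then, for $t\ge0$,
\begin{equation*}
  \Prob\big[g^*Xg\ge t/\sqrt2\ \text{ and }\ \|g\|_2^2\le2(n+t+2)\big]
  \ge e^{-t-2}.
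\end{equation*}
\end{lem}
\begin{proof}
Let $\lambda$ be the positive eigenvalue. The other eigenvalues sum to
$-\lambda$, so $1\le2\lambda^2$. By unitary invariance,
$g^*Xg=\lambda\xi-W$, where $\xi$ is standard exponential and $W\ge0$ is
independent of $\xi$ with mean $\lambda$. Jensen's inequality gives
$\Prob[g^*Xg\ge\lambda t]=\E e^{-t-W/\lambda}\ge e^{-t-1}$. Since
$\E e^{\|g\|_2^2/2}=2^n$, the bound on $\|g\|_2^2$ fails with
probability at most $e^{-t-2}$. Finally,
$e^{-t-1}-e^{-t-2}\ge e^{-t-2}$.
\end{proof}

For part (ii) we use entrywise powers of the Gram matrix, as in
\cite{Welch,Alon}. The rank-one structure makes their rank unusually
small, whatever $P$ is.

\begin{lem}\label{lem:welch}
For every integer $k\ge1$ we have
$\binom{n+k-1}{k}^{-2}\le B/N+(B/s)^k$.
\end{lem}
\begin{proof}
Rescale the vectors so that $X_i=P(a_ia_i^*)$, and put
$G_{ij}=\scp{X_i}{X_j}$. For fixed $j$, the function
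$a\mapsto\scp{P(aa^*)}{X_j}^k$ is a polynomial that is homogeneous of
degree $k$ in $a$ and of degree $k$ in $\bar a$. Hence the symmetric
matrix $(G_{ij}^k)$ has rank at most $d_k=\binom{n+k-1}{k}^2$. Its trace
is $N$, so Cauchy--Schwarz for its eigenvalues gives
$\sum_{i,j}G_{ij}^{2k}\ge N^2/d_k$.

Now fix $j$. By \eqref{eq:bessel}, the $s$ largest of the numbers
$G_{ij}^2\le1$ sum to at most $B$, and each of the others is at most
$B/s$. Thus $\sum_iG_{ij}^{2k}\le B+N(B/s)^k$. Summing over $j$ proves
the claim.
\end{proof}

\begin{proof}[Proof of Main Theorem \ref{thm:lower}]
(i) We may assume that the multiple is positive. Then $X_i$ has trace
zero and is a rank-one matrix minus a positive-semidefinite matrix. So
Lemma \ref{lem:tail} applies to it. Put $L=\log(N/s)$. If $L<4$, the
claim follows from $s\le n^2$. Otherwise take $t=L-2\ge L/2$. The
expected number of indices $i$ for which the event of Lemma
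\ref{lem:tail} occurs is at least $Ne^{-L}=s$. Fix a vector $g$ with at
least $s$ such indices. Then \eqref{eq:bessel} with $Z=gg^*$ gives
$sL^2/8\le B\|g\|_2^4\le4B(n+L)^2$.

(ii) We may assume $s\ge64B$. Put $k=\lceil8n\sqrt{B/s}\rceil$. Then
$k\le n$, and
\begin{equation*}
  \binom{n+k-1}{k}^2\le\Big(\frac{2en}{k}\Big)^{2k}
  \le\Big(\frac{s}{2B}\Big)^k .
\end{equation*}
Lemma \ref{lem:welch} yields $(2^k-1)(B/s)^k\le B/N$, and so
$N\le s^k$. Since $s\le n^2$, we have $k\le9n\sqrt{B/s}$. Therefore
$\log N\le9n\sqrt{B/s}\,\log s$.
\end{proof}

\section{Rank-one Mixtures with Optimal Restricted Isometry}
\label{sec:optimal}

The proof of Theorem \ref{thm:lower}(i) exploits that each column has
one large eigenvalue. We therefore want $P$ to turn a rank-one matrix
into an approximately flat matrix of rank $r\asymp\log(eN/n^2)$. In the
expansion
\begin{equation*}
  \Big(\sum_{j=1}^rg_j\Big)\Big(\sum_{j=1}^rh_j\Big)^T
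  =\sum_jg_jh_j^T+\sum_{j\ne j'}g_jh_{j'}^T
\end{equation*}
the first sum is what we need. We will arrange that no two columns share
a term of the first sum, while all columns together contain far fewer
than $n^2$ different cross terms. A single projection then removes all
cross terms. The idea resembles Pan's aggregation technique for matrix
multiplication \cite{Pan}, and the sets below form a set-pair system in
the sense of Bollob\'as \cite{Bol}.

\subsection{The Construction}
Let $c\in(0,1)$ be small in terms of $\delta$, let $r_0$ be large in
terms of $c$, and let $n$ be large. Let $r\ge r_0$ be the least integer
for which $w=2^r$ satisfies $n^2w^{0.46}\ge N$. Then
\begin{equation*}
  w\le n^{0.22},\qquad r\le r_0+C\log(eN/n^2).
\end{equation*}
Deleting columns preserves the RIP. We may therefore increase $N$ to a
multiple of $w^2$ in $[n^2w^{0.46},2n^2w^{0.46}]$. Let $s$ be a power of
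two in $[cn^2/(2r),cn^2/r]$ and let $d=\lfloor n/2\rfloor$.

Fix sets $U_1,\dots,U_r\subset[2r]$ of size $r$ with
$|U_j\setminus U_{j'}|\ge0.49r$ for $j\ne j'$. To obtain them, let each
set contain one random element from each of $r$ disjoint pairs. Then
$|U_j\setminus U_{j'}|$ is binomial with mean $r/2$, and Hoeffding's
inequality and a union bound apply for $r\ge r_0$.

\begin{model}\label{model}
Write the indices as $i=(y,z)$, with a \emph{group} $y\in[N/w^2]$ and
$z\in\{0,1\}^{2r}$. For $j\in[r]$ define the labels
\begin{equation*}
  \alpha_j(i)=(y,j,z|_{U_j}),\qquad\beta_j(i)=(y,j,z|_{U_j^c}).
\end{equation*}
Attach independent standard Gaussian vectors $g_\alpha,h_\beta\in\R^d$
to the labels. Let $a_i$ be the concatenation of
$\sum_jg_{\alpha_j(i)}$ and $\sum_jh_{\beta_j(i)}$, followed by a zero
if $n$ is odd.
\end{model}

Let $\mathcal C$ be the set of all pairs $(\alpha_j(i),\beta_{j'}(i))$
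with $j\ne j'$. Such a pair does not depend on the bits of $z$ in
$U_{j'}\setminus U_j$. Hence
\begin{equation}\label{eq:cross}
  |\mathcal C|\le r^2Nw^{-0.49}\le n^2w^{-0.02}<s .
\end{equation}
We treat the cross terms as additional columns. On the index set
$\mathcal I=[N]\cup\mathcal C$ define
\begin{equation*}
  V_i=\frac1{\sqrt r}\sum_{j=1}^rg_{\alpha_j(i)}h_{\beta_j(i)}^T,\qquad
  V_{(\alpha,\beta)}=g_\alpha h_\beta^T,\qquad
  V(v)=\sum_{\iota\in\mathcal I}v_\iota V_\iota .
\end{equation*}
Then $V(v)=GT(v)H^T$, where $G$ and $H$ have the columns $g_\alpha$ and
$h_\beta$, and $T(v)$ is the matrix of coefficients. The pair
$(\alpha_j(i),\beta_j(i))$ determines $i$. Different coordinates of $v$
therefore occupy disjoint entries of $T(v)$. Moreover, $T(v)$ is block
diagonal, with one $\Delta\times\Delta$ block for each group, where
$\Delta=rw$. Thus
\begin{equation}\label{eq:T}
  \|T(v)\|_\fro=\|v\|_2,\qquad\|T(v)\|_o\le\Delta\|v\|_\infty,\qquad
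  \|T(e_i)\|_o=r^{-1/2}\quad(i\in[N]).
\end{equation}
For fixed $Z\in\R^{d\times d}$, the variable $\scp{Z}{V(v)}$ is a
bilinear form in the entries of $G$ and $H$ with matrix $Z\otimes T(v)$.
Both matrix norms are multiplicative under tensor products, so the
estimates of the Appendix apply.

\subsection{The Restricted Isometry Property}
Below, $k\le s$ ranges over powers of two. Let $\mathcal S_k$ be the set
of $v\in\R^{\mathcal I}$ with $\|v\|_2\le1$ and fewer than $2k$ nonzero
entries. Let $\mathcal F_k$ be the set of $k$-sparse $v$ with
$\|v\|_\infty\le k^{-1/2}$. Put
\begin{equation*}
  L_k=\log\frac{e|\mathcal I|}{k},\qquad
  \eta_k=L_k\sqrt{k/r}+L_k(k|\mathcal C|)^{1/4}+n^{0.999},\qquad
  q=\lceil\Delta^2\log n\rceil .
\end{equation*}
Note that $r/4\le L_k\le C\log n$. In particular
$\sqrt{kL_k}\le2\eta_k$. We first control low-rank test matrices. This
is where the factor $r^{-1/2}$ in \eqref{eq:T} is used.

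\begin{lem}\label{lem:lowrank}
With probability $1-o(1)$ we have $|\scp{Z}{V(v)}|\le C\eta_k$ for all
$k\ge n^{1.55}$, all $v\in\mathcal F_k$ and all $Z\in\R^{d\times d}$ of
rank at most $q$ with $\|Z\|_\fro\le1$.
\end{lem}
\begin{proof}
Fix $k$ and $Z$, and put $\xi_\iota=\scp{Z}{V_\iota}$. Let
$t_\iota=\sqrt r/2$ for $\iota\in[N]$ and $t_\iota=1/2$ for
$\iota\in\mathcal C$. Set $\theta_\iota=12L_k/t_\iota$. By \eqref{eq:T}
and \eqref{eq:mgf},
\begin{equation*}
  \E e^{(|\xi_\iota|-\theta_\iota)_+/2}
  \le1+\E e^{t_\iota(|\xi_\iota|-\theta_\iota)}
  \le1+2e^{r/4-12L_k}\le1+e^{-10L_k}.
\end{equation*}
Each $V_\iota$ involves at most $2r$ Gaussian vectors, and each of these
occurs in at most $\Delta$ of the matrices $V_{\iota'}$. Greedy coloring
splits $\mathcal I$ into $\chi=2r\Delta$ classes, within which no vector
is shared and the $\xi_\iota$ are independent. Put
$\Sigma=\sum_\iota(|\xi_\iota|-\theta_\iota)_+$. Jensen's inequality
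over the classes and $\chi\le e^{9L_k}$ give
\begin{equation*}
  \E e^{\Sigma/(2\chi)}\le\exp(|\mathcal I|e^{-10L_k})\le e^{k/\chi}.
\end{equation*}
Hence $\Prob[\Sigma>2k+2\chi u]\le e^{-u}$. A union bound shows that,
with probability $1-o(1)$, we have $\Sigma\le2k+C\chi nq$ for all $k$
and all $Z$ in the net of low-rank matrices from the Appendix. For such
$Z$ and $v\in\mathcal F_k$,
\begin{equation*}
  |\scp{Z}{V(v)}|\le\sum_\iota|v_\iota|\theta_\iota+\frac{\Sigma}{\sqrt k}
  \le24L_k\Big(\sqrt{k/r}+\sqrt{\min\{k,|\mathcal C|\}}\Big)
  +2\sqrt k+\frac{C\chi nq}{\sqrt k}.
\end{equation*}
The last term is at most $n^{0.22+1+0.44-0.775+o(1)}\le n^{0.999}$, so
the right side is at most $C\eta_k$. Since
$Z\mapsto\sup_{v\in\mathcal F_k}|\scp{Z}{V(v)}|$ is a seminorm, passing
from the net to all $Z$ costs a factor $2$.
\end{proof}

\begin{lem}\label{lem:bilinear}
Let $\Theta=\sup_{v\in\mathcal S_s}\|V(v)\|_\fro$. With probability
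$1-o(1)$ we have
\begin{equation*}
  |\scp{V(v')}{V(v)}|\le C\Theta\eta_k
\end{equation*}
for all $k$ and all $v'\in\mathcal S_k$, $v\in\mathcal F_k$ whose
supports have no group in common.
\end{lem}
\begin{proof}
Fix $k$ and two admissible supports. The restrictions of $\mathcal S_k$
and $\mathcal F_k$ to these supports are unit balls of norms. Choose a
$1/4$-net of each ball in its own norm. The supremum of a bilinear form
on the two balls is at most twice its maximal modulus on the nets. Over
all supports, this gives at most $e^{CkL_k}$ pairs $(v',v)$.

Fix one pair with $V(v')\neq0$ and condition on the Gaussian vectors in
the groups of $v'$. This fixes $Z=V(v')/\|V(v')\|_\fro$ and does not
change the law of $V(v)$. We use \eqref{eq:dev} with $u=CkL_k$. For
large $C$, this permits a union bound over all pairs and all $k$.

If $k<n^{1.55}$, then \eqref{eq:T} and $\|Z\|_o\le1$ give
\begin{equation*}
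  |\scp{Z}{V(v)}|\le C\big(\sqrt{kL_k}+\Delta L_k\sqrt k\big)
  \le n^{0.995+o(1)}\le\eta_k .
\end{equation*}
If $k\ge n^{1.55}$, write $Z=Z_0+Z_1$, where $Z_0$ contains the $q$
largest singular values. Lemma \ref{lem:lowrank} covers $Z_0$. Since
$\|Z_1\|_o\le q^{-1/2}$, we obtain
\begin{equation*}
  |\scp{Z_1}{V(v)}|\le C\big(\sqrt{kL_k}+\Delta L_k\sqrt{k/q}\big)
  \le C\sqrt{kL_k}\le C\eta_k .
\end{equation*}
It remains to multiply by $\|V(v')\|_\fro\le\Theta$.
\end{proof}

\begin{proof}[Proof of Main Theorem \ref{thm:optimal}]
The columns of $G$, and of $H$, that belong to one group form a
$d\times\Delta$ Gaussian matrix. With probability $1-o(1)$, all singular
values of all these matrices are $(1+o(1))\sqrt d$; take $t=n^{1/4}$ in
the Appendix. Fix a realization with this property for which Lemma
\ref{lem:bilinear} holds.

Let $v\in\mathcal S_s$ be a unit vector, and let $I$ be a uniformly
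random set of groups. Writing $v_y$ and $v_I$ for restrictions of $v$,
we have
\begin{equation*}
  \|V(v)\|_\fro^2=\sum_y\|V(v_y)\|_\fro^2
  +4\,\E_I\scp{V(v_I)}{V(v_{I^c})}.
\end{equation*}
The first sum is $(1+o(1))d^2$, uniformly in $v$. For the second term we
use a dyadic decomposition, in the spirit of \cite{ALPT}. Order the
entries of $v$ by decreasing modulus, and let $v^k$ keep those in
positions $k,\dots,2k-1$. Then $v^k\in\mathcal F_k$, and the partial
sums $v^{\le k}$ and $v^{<k}$ lie in $\mathcal S_k$. Moreover,
\begin{equation*}
  \scp{V(v_I)}{V(v_{I^c})}=\sum_k\Big(
  \scp{V(v_I^{\le k})}{V(v_{I^c}^k)}+\scp{V(v_{I^c}^{<k})}{V(v_I^k)}\Big).
\end{equation*}
By Lemma \ref{lem:bilinear}, this has modulus at most
$C\Theta\sum_k\eta_k$. For $r\ge r_0$ we have $L_s\le r$. Summing over
the powers of two and using \eqref{eq:cross},
\begin{equation*}
  \sum_k\eta_k\le C\big(\sqrt{rs}+rnw^{-0.005}\big)+o(n)\le C\sqrt c\,d .
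\end{equation*}
Thus $|\|V(v)\|_\fro^2-d^2|\le o(d^2)+C\sqrt c\,d\,\Theta$. Taking the
supremum over $v$ shows that $\Theta\le2d$ if $c$ is small. For $c$
small in terms of $\delta$ we conclude that
\begin{equation}\label{eq:joint}
  (1-\delta)\|v\|_2^2\le d^{-2}\|V(v)\|_\fro^2\le(1+\delta)\|v\|_2^2
\end{equation}
for all $v\in\R^{\mathcal I}$ with fewer than $2s$ nonzero entries.

Let $\Pi$ be the orthogonal projection of $\R^{d\times d}$ whose kernel
is spanned by the $V_\iota$, $\iota\in\mathcal C$. Let $P$ take the real
part of the block with rows $1,\dots,d$ and columns $d+1,\dots,2d$,
apply $\Pi$, and divide by $d\sqrt r$. Then $P(a_ia_i^*)=\Pi V_i/d$, and
\begin{equation*}
  \|P(\A(x))\|_\fro^2=\min_{x'\in\R^{\mathcal C}}d^{-2}\|V(x,x')\|_\fro^2 .
\end{equation*}
If $x$ is $s$-sparse, then $(x,x')$ has fewer than $2s$ nonzero entries
by \eqref{eq:cross}. By \eqref{eq:joint}, the minimum is at least
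$(1-\delta)\|x\|_2^2$. The choice $x'=0$ shows that it is at most
$(1+\delta)\|x\|_2^2$. Finally,
$s\ge cn^2/(2r)\ge c_\delta n^2/\log(eN/n^2)$ for the original $N$.
\end{proof}

\section{The Explicit Binary Case}
\label{sec:explicit}

We identify $[N]$ with a subset of $\F_2^\ell$. The construction hashes
the indices into buckets and uses an incoherent code within each bucket,
at several scales. This scheme is known from sketching and from explicit
Euclidean sections \cite{GSTV,Indyk,GLR}, and linear hash functions are
realized through Walsh functions in \cite{CI}. Here the vectors are far
too short to provide one bucket for each active index. We show that
passing from $a_i$ to $a_ia_i^*$ squares both the coherence of the code
and the size of the sets which the hash functions separate.

\subsection{Spreading Families}
\begin{defi}
Let $K\in\mathbb N$ and $\gamma\in(0,1]$. A list $\mathcal H$ of $D$
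maps $\F_2^\ell\to\F_2^e$ is \emph{$(K,\gamma)$-spreading} if
$\E_h|h(T)|\ge\gamma|T|$ for all $T\subset\F_2^\ell$ with $|T|\le K$,
where $h$ is uniform in $\mathcal H$. Its \emph{cost} is $DQ$, with
$Q=2^e$.
\end{defi}

\begin{lem}\label{lem:families}
Let $\ell\ge2$ and let $K\ge2$ be a power of two. The following families
exist, with maps computable in time polynomial in $\ell$:
\begin{enumerate}
\item[(i)] for fixed $\alpha\in(0,1]$, a $(K,1/2)$-spreading family of
linear maps with cost at most $C_\alpha\ell^{8/\alpha}K^{1+\alpha}$;
\item[(ii)] a $(K,\ell^{-C})$-spreading family with cost at most
$\ell^CK$.
\end{enumerate}
\end{lem}
\begin{proof}
We may assume $K\le2^\ell$. Part (i) is the lossless expander of
Guruswami, Umans and Vadhan \cite{GUV}, in the linear form stated in
\cite[Lemma 8 and Theorem 12]{CI}. It has
$D\le C_\alpha(\ell\log_2K)^{1+1/\alpha}$ and $Q\le DK^{1+\alpha}$.

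For (ii) we use the dispersers of Ta-Shma, Umans and Zuckerman
\cite{TUZ}, which have seed length and entropy loss $O(\log\ell)$. That
is, there is $\Lambda=\ell^{O(1)}$ such that, for each power of two
$K'\le2^\ell$, there is an explicit bipartite graph with left side
$\F_2^\ell$, left degree at most $\Lambda$ and $M\ge K'/\Lambda$ right
vertices, in which any $K'$ left vertices have at least $M/2$ neighbors.
Necessarily $M\le2K'\Lambda$. Let $\mathcal H$ consist of the neighbor
maps of these graphs for all $K'\le K$. Then $D\le(\ell+1)\Lambda$, and
we can take $Q\le4K\Lambda$. Given $1\le|T|\le K$, the graph with
$|T|/2<K'\le|T|$ shows that
$\sum_h|h(T)|\ge M/2\ge|T|/(4\Lambda)$.
\end{proof}

The next lemma is the source of the quadratic scaling. It is a counting
form of the principle that a second, independent seed recovers the
entropy left by the first \cite{WZ}.

\begin{lem}\label{lem:pairs}
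If $\mathcal H$ is $(K,\gamma)$-spreading, then the list of all maps
$i\mapsto(h(i),h'(i))$ with $h,h'\in\mathcal H$ is
$(K^2,\gamma^2)$-spreading.
\end{lem}
\begin{proof}
Let $|T|\le K^2$. Split $T$ into at most $K$ parts $T_k$ of size at most
$K$. For given $h$, select from each $T_k$ one element for each value in
$h(T_k)$, and let $T^h$ be the set of selected elements. Then
$\E_h|T^h|=\sum_k\E_h|h(T_k)|\ge\gamma|T|$. Each fiber of $h$ contains
at most $K$ elements of $T^h$. Hence
\begin{equation*}
  \E_{h'}|(h,h')(T)|\ge\sum_u\E_{h'}|h'(T^h\cap h^{-1}(u))|
  \ge\gamma|T^h|,
\end{equation*}
and it remains to average over $h$.
\end{proof}

\subsection{The Nullspace Property}
Within the buckets we use the small-bias code of \cite{AGHP}. Given
$\mu\in(0,1]$, let $\F$ be the smallest field of characteristic two with
$|\F|\ge\ell/\sqrt\mu$, and put $R=|\F|^2\le4\ell^2/\mu$. Let $f_i$ be
the polynomial of degree less than $\ell$ whose coefficients are the
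bits of $i$. With $\mathrm{Tr}$ denoting the trace to $\F_2$, set
\begin{equation*}
  b_i=\big((-1)^{\mathrm{Tr}(zf_i(y))}\big)_{y,z\in\F},\qquad
  W_i=b_ib_i^T/R .
\end{equation*}
For $i\ne j$, the product $\scp{b_i}{b_j}$ equals $|\F|$ times the
number of roots of $f_i-f_j$. Therefore
\begin{equation}\label{eq:coh}
  \|W_i\|_\fro=1,\qquad0\le\scp{W_i}{W_j}\le\mu\quad(i\ne j).
\end{equation}
Let $\omega_u=((-1)^{\scp{u}{z}})_{z\in\F_2^e}$ be the Walsh vectors.
The \emph{layer} with parameters $(\mathcal H,\mu)$ assigns to $i$ the
concatenation of the vectors $\omega_{h(i)}\otimes b_i$,
$h\in\mathcal H$. This is a sign vector of length $n_0=DQR$. We write
$\A_0$ for the measurement map of the layer.

\begin{lem}\label{lem:layer}
Let $\mathcal H$ be $(K,\gamma)$-spreading, $\|v\|_2=1$ and
$T_t=\{i:|v_i|>t\}$. For every $\theta\ge1/K$,
\begin{equation*}
  \frac{\|\A_0(v)\|_\fro^2}{n_0^2}\ge
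  \gamma^2\int_{1/K}^{\theta}2t\,|T_t|\,dt-2\theta\mu\|v\|_1 .
\end{equation*}
\end{lem}
\begin{proof}
The block $(h,h')$ of $\A_0(v)$ is
$R\sum_iv_i(\omega_{h(i)}\omega_{h'(i)}^T)\otimes W_i$. The matrices
$\omega_u\omega_{u'}^T/Q$ are orthonormal. Hence
\begin{equation*}
  \frac{\|\A_0(v)\|_\fro^2}{n_0^2}
  =\E_{h,h'}\sum_F\Big\|\sum_{i\in F}v_iW_i\Big\|_\fro^2,
\end{equation*}
where $F$ ranges over the nonempty fibers of $(h,h')$. Put
$m_F=\min\{\theta,\|v_F\|_\infty\}$. Testing with the matrix $W_i$ of a
largest entry in $F$ and using \eqref{eq:coh}, we get
\begin{equation*}
  \Big\|\sum_{i\in F}v_iW_i\Big\|_\fro^2\ge(m_F-\mu\|v_F\|_1)_+^2
  \ge m_F^2-2\theta\mu\|v_F\|_1 .
\end{equation*}
Furthermore, $\sum_Fm_F^2=\int_0^\theta2t\,|(h,h')(T_t)|\,dt$. For
$t\ge1/K$ we have $|T_t|\le K^2$, and Lemma \ref{lem:pairs} applies.
\end{proof}

One layer detects the entries of $v$ in one range of magnitudes. We now
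concatenate layers that cover all relevant ranges.

\begin{prop}\label{prop:nsp}
Let $\lambda\ge2$ and $J\ge1$ be integers with
$\lambda^J\ge16J\sqrt s/\gamma^2$. For $j\in[J]$ let $\mathcal H_j$ be
$(\lambda^j,\gamma)$-spreading with cost at most $\Gamma\lambda^j$. If
\begin{equation}\label{eq:length}
  n\ge8J\ell^2\Gamma\lambda^{J+1},
\end{equation}
then these families yield vectors $a_i\in\{\pm1\}^n$ such that, for all
$v\in\R^N$ and with $\tau=8J/\gamma$,
\begin{equation}\label{eq:nsp}
  \|v\|_2\le\frac{\|v\|_1}{4\sqrt s}+\tau\frac{\|\A(v)\|_\fro}{n},
  \qquad\Big|\sum_iv_i\Big|\le2\frac{\|\A(v)\|_\fro}{n}.
\end{equation}
\end{prop}
The first inequality implies the $\ell^2$-robust nullspace property. The
second takes the place of the $\mathcal M^+$-criterion of \cite{KJ,JJ}.
\begin{proof}
Let $\A_j$ belong to the layer $(\mathcal H_j,\mu_j)$ with
$\mu_j=\lambda^{j-1-J}$. Its length satisfies
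$n_j\le4\ell^2\Gamma\lambda^{J+1}\le n/(2J)$. Repeat this layer
$\lfloor n/(2Jn_j)\rfloor$ times, so that it fills between $n/(4J)$ and
$n/(2J)$ coordinates. Concatenate over $j$ and set all remaining
coordinates to $1$. There are at least $n/2$ of them. In the
corresponding block of $\A(v)$ every entry equals $\sum_iv_i$, which
proves the second inequality.

For the first we may assume $\|v\|_2=1$ and $\|v\|_1\le4\sqrt s$. Apply
Lemma \ref{lem:layer} to layer $j$ with $\theta=\lambda^{1-j}$, so that
$\theta\mu_j=\lambda^{-J}$. The integrals add up to
\begin{equation*}
  \int_{\lambda^{-J}}^12t\,|T_t|\,dt
  =1-\sum_i\min\{|v_i|,\lambda^{-J}\}^2\ge1-\lambda^{-J}\|v\|_1 .
\end{equation*}
Consequently,
\begin{equation*}
  \sum_{j=1}^J\frac{\|\A_j(v)\|_\fro^2}{n_j^2}
  \ge\gamma^2-(2J+1)\lambda^{-J}\|v\|_1
  \ge\gamma^2-12J\sqrt s\,\lambda^{-J}\ge\frac{\gamma^2}{4}.
\end{equation*}
Keeping only the $J$ diagonal blocks of the repeated layers, we see that
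$\|\A(v)\|_\fro^2/n^2$ is at least $(4J)^{-2}$ times this sum. Thus
$\|\A(v)\|_\fro/n\ge1/\tau$.
\end{proof}

\subsection{Proof of the Main Recovery Guarantee}
\begin{proof}[Proof of Main Theorem \ref{thm:explicit}]
In case (i), take $J=\lceil1/\varepsilon\rceil$ and $\gamma=1/2$. Let
$\lambda$ be the least power of two with $\lambda^J\ge64J\sqrt s$. Lemma
\ref{lem:families}(i) with $\alpha=1/J$ gives
$\Gamma=C_\alpha\ell^{8J}\lambda$. The right side of \eqref{eq:length}
is then at most
$C_\varepsilon\ell^{8J+2}s^{1/2+1/J}\le
C_\varepsilon\ell^{18/\varepsilon}s^{1/2+\varepsilon}$, and
$8J/\gamma\le32/\varepsilon$. Every coordinate of $a_i$ has the form
$(-1)^{\varphi(i)}$ for a linear form $\varphi$ on $\F_2^\ell$.

In case (ii), take $\lambda=2$ and use Lemma \ref{lem:families}(ii), so
that $\Gamma=1/\gamma=\ell^C$. Let $J$ be the least positive integer
with $2^J\ge16J\sqrt s/\gamma^2$. Then $2^J\le32J\sqrt s/\gamma^2$, and
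$J=O(\ell)$ because $s\le2^\ell$. For large $C_0$, condition
\eqref{eq:length} holds and $8J/\gamma\le\ell^{C_0}$.

In both cases Proposition \ref{prop:nsp} gives explicit vectors that
satisfy \eqref{eq:nsp} with the stated $\tau\ge1$. Put $v=x^\sharp-x$
and $\eta=\|\A(v)\|_\fro/n$. Since $x$ is feasible in \eqref{eq:nnls},
we have $\eta\le2\|E\|_\fro/n$. Since $x^\sharp\ge0$, the negative part
of $v$ satisfies $v_-\le x$. Splitting off the positions of the $s$
largest entries of $x$ gives
$\|v_-\|_1\le\sqrt s\|v\|_2+\sigma_s(x)_1$. By \eqref{eq:nsp},
\begin{equation*}
  \|v\|_1=\sum_iv_i+2\|v_-\|_1
  \le2\eta+\tfrac12\|v\|_1+2\sqrt s\,\tau\eta+2\sigma_s(x)_1 .
\end{equation*}
Hence $\|v\|_1\le\rho:=4\sigma_s(x)_1+8\sqrt s\,\tau\eta$. Inserting
this into \eqref{eq:nsp} gives $\sqrt s\|v\|_2\le\rho$. Finally,
H\"older's inequality yields
$\|v\|_p\le\|v\|_1^{2/p-1}\|v\|_2^{2-2/p}\le\rho\,s^{1/p-1}$, which
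implies \eqref{eq:err}.
\end{proof}

\appendix[Gaussian Estimates and Nets]
Let $g,h$ be independent real standard Gaussian vectors and let $M$ be a
real matrix with singular values $\sigma_j$. For $|t|\,\|M\|_o\le1/2$,
\begin{equation}\label{eq:mgf}
  \E e^{t\,g^TMh}=\prod_j(1-t^2\sigma_j^2)^{-1/2}\le e^{t^2\|M\|_\fro^2}.
\end{equation}
Markov's inequality with $t=\min\{\sqrt u/\|M\|_\fro,1/(2\|M\|_o)\}$
gives, for $u>0$,
\begin{equation}\label{eq:dev}
  \Prob\big[|g^TMh|>2\sqrt u\,\|M\|_\fro+2u\|M\|_o\big]\le2e^{-u}.
\end{equation}
All singular values of a $d\times\Delta$ standard Gaussian matrix with
$\Delta<d$ lie within $\sqrt\Delta+t$ of $\sqrt d$, with probability at
least $1-2e^{-t^2/2}$ \cite[Theorem 9.26]{FR}.

The unit ball of a $k$-dimensional normed space has a $1/4$-net with at
most $9^k$ points \cite[Appendix C]{FR}. The real $d\times d$ matrices
of rank at most $q$ and Frobenius norm one have a $1/4$-net with at most
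$36^{(2d+1)q}$ points \cite[Lemma 3.1]{CP}. The difference between such
a matrix and its nearest net point is a sum of two matrices of rank at
most $q$ and norm at most $1/4$. Hence the supremum of any seminorm over
this set is at most twice its maximum over the net.

\end{document}
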